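\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{recontraction}{Theorem 4.1}
\newtheorem*{resignal}{Corollary 4.1}
\newtheorem*{revariational}{Theorem 4.2}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bc}{B_{\rm clip}}
\newcommand{\Qmf}{\mathcal Q_N^{\rm mf}}

\title{\bf An Elementary Proof of Posterior Contraction for Hyperbolic Latent Position Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

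\begin{document}
\maketitle

\begin{abstract}
The HELPI model of \citet{you2026} explains a binary bipartite array through row effects, column effects, and a Gromov product of latent hyperbolic positions. Its main statistical guarantee is posterior contraction in average Hellinger distance. The existing proof checks the sieve, entropy, testing, and prior-mass conditions of a general contraction theorem. We give a direct proof from two short lemmas. The marginal likelihood is bounded below by a multiple of the likelihood at any chosen parameter. Using this bound twice, at the truth and at a competing parameter, reduces the problem to the Hellinger affinity of two Bernoulli products. No test, sieve, or covering is constructed, and no outside contraction result is invoked. The outcome is a finite-sample exponential moment inequality for the ordinary posterior under both the logistic and probit links. It yields the original theorem at the same rate, together with the observed-dyad, hierarchy-signal, and mean-field variational results.
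\end{abstract}

\section{Introduction}

A binary bipartite dataset is an array $Y\in\{0,1\}^{n\times m}$ whose rows and columns index objects of different types. \citet{you2026} models such an array by giving each object a main effect and a position in $p$-dimensional hyperbolic space. The resulting model, called HELPI, has $d_N=(n+m)(p+1)+1$ parameters for $N=nm$ observations. Theorem~6.1 of that paper states that its posterior contracts at the rate $(d_N\log N/N)^{1/2}$.

The original proof has seven supporting lemmas. They bound the entropy of a sieve, the prior mass outside it, and several divergences near the truth. The tests and the final contraction step are then taken from \citet{gv2007}. The variational counterpart, Theorem~6.2, needs a second family of sieves and a second general theorem \citep{zg2020}.

This machinery can be replaced by one observation. Let $f_\theta$ be the probability mass function of the array, let $f_0=f_{\theta_0}$ be the true one, and let $\bar f=\int f_\theta\,\Pi(\dd\theta)$ be the marginal likelihood. The posterior, averaged over the data, has density $\sum_y f_0(y)f_\theta(y)/\bar f(y)$ with respect to the prior. For every $s\in(0,1)$,
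\begin{equation}\label{eq:key}
\frac{f_0f_\theta}{\bar f}
=f_0^{\,s}f_\theta^{\,1-s}
\left(\frac{f_0}{\bar f}\right)^{1-s}
\left(\frac{f_\theta}{\bar f}\right)^{s}.
\end{equation}
Neither ratio on the right can be too large, because $\bar f$ includes a contribution from the parameters within $1/N$ of any given one. The remaining factor has a sum over $y$ that decays exponentially in the squared Hellinger distance. The bound on $f_\theta/\bar f$ deteriorates when the main effects are large, but a small exponent $s$ makes it integrable against the prior. Thus the unbounded parameter space never has to be truncated.

Section~\ref{sec:background} discusses earlier methods and recalls the geometry. Section~\ref{sec:model} specifies the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. Complete proofs follow in the supplement. The contraction theorem needs only Sections~\ref{supp:geometry} and~\ref{supp:contraction}.

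\section{Background}\label{sec:background}

\subsection{Related work}

The standard theory of contraction rates combines prior mass near the truth with tests built from entropy bounds \citep{ggv2000,gv2007}. Tests are unnecessary when the likelihood is raised to a power below one, since Fubini's theorem and an affinity bound then suffice \citep{wh2001,zhang2006,bpy2019,ar2020}. We borrow that calculation. By itself it says nothing about the ordinary posterior, and the purpose of \eqref{eq:key} is to make it applicable there.

The closest arguments for the ordinary posterior are those of \citet{walker2004} and \citet{wlp2007}. They cover the alternative by Hellinger balls, bound the posterior mass of each ball by its square root, and sum the square roots of the prior masses. \citet[Corollary~3.3]{zhang2006} allows other powers and uses covers by upper brackets. These results are stated for identically distributed observations. Our use of \eqref{eq:key} is a pointwise version of their device. A bound on the posterior density replaces the bound of one on the posterior mass of a cell. This removes both the cover and the need to control a mixture or bracket over each cell.

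Two further ingredients are known. Lower bounds on $\bar f/f_\theta$ that hold for all data and all parameters are regret bounds for Bayesian prediction; see \citet{kn2004} for generalized linear models. The passage from a posterior exponential moment to variational risk, through the Donsker-Varadhan inequality, follows \citet{zg2020}. We prove the versions needed here. The contribution is the combination of these ideas into a short and complete argument.

\subsection{Hyperbolic geometry}

Hyperbolic space $\mathbb H^p$ is the sheet $z_0>0$ of the hyperboloid $z_0^2-\sum_{k=1}^pz_k^2=1$. Its Riemannian distance satisfies $\cosh d(z,w)=z_0w_0-\sum_{k=1}^pz_kw_k$. At the root $o=(1,0,\ldots,0)$, the exponential map and the Gromov product are
\[
\Exp_o(u)=\Bigl(\cosh\|u\|,\ \frac{\sinh\|u\|}{\|u\|}\,u\Bigr),
\qquad
G_o(z,w)=\tfrac12\{d(o,z)+d(o,w)-d(z,w)\}.
\]
Apart from the triangle inequality, we use only that $\Exp_o:\R^p\to\mathbb H^p$ is smooth and that $d\{o,\Exp_o(u)\}=\|u\|$.

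\section{Model, observation scheme, and priors}\label{sec:model}

Fix $p\ge1$ and $R_0>0$, and put $\Ball=\{u\in\R^p:\|u\|\le R_0\}$. The parameter is $\theta=(x,\tau_{1:n},\upsilon_{1:m})$, with scalar part $x=(\alpha,\beta,\lambda)$. It ranges over
\[
\Theta=\R^{n+m}\times[0,\infty)\times\Ball^{n+m}\subset\R^{d_N}.
\]
A \emph{block} is one scalar coordinate or one tangent vector. The success probabilities are
\[
P_{\theta,ij}=H(\eta_{ij}),\qquad
\eta_{ij}=\alpha_i+\beta_j+\lambda G_{ij},\qquad
G_{ij}=G_o\{\Exp_o(\tau_i),\Exp_o(\upsilon_j)\},
\]
where $H$ is the logistic or the standard normal distribution function.

We observe independent responses on a fixed set $\Omega$ of $N\ge2$ dyads. The complete array is the case $N=nm$. Since $1-H(t)=H(-t)$, the likelihood is
\[
f_\theta(y)=\prod_{(i,j)\in\Omega}H\{(2y_{ij}-1)\eta_{ij}\},
\qquad y\in\{0,1\}^\Omega.
\]
The prior $\Pi$ has independent blocks and Lebesgue density $\pi$ on $\Theta$. The posterior is $\Pi(\dd\theta\mid Y)=f_\theta(Y)\,\Pi(\dd\theta)/\bar f(Y)$.

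\section{Theory}\label{sec:theory}

\subsection{Posterior contraction and the hierarchy signal}

\begin{assumption}[Truth and priors]\label{ass}
There are positive constants $B_0$, $b$, and $L$ with the following properties. The truth $\theta_0$ lies in $\Theta$, and $\|x_0\|_\infty\le B_0$. Each scalar prior density $\pi_k$ satisfies $\int e^{bt^2}\pi_k(t)\,\dd t\le e^L$, and $\pi_k(t)\ge e^{-L(1+t^2)}$ on the range of its coordinate. Each tangent prior density is at least $e^{-L}$ on $\Ball$.
\end{assumption}

This is Assumption~6.1 of \citet{you2026} with the constants named and three requirements dropped. The true tangent vectors may lie on the boundary of $\Ball$, and the tangent densities need be neither continuous nor bounded above. The scalar ranges are those of the HELPI priors. Proposition~\ref{prop:support} shows that other supports cause no difficulty.

Throughout, $C$ and $c$ are positive constants that may change between occurrences. These constants, and the constants $s$ and $C_1$ below, depend only on $(p,R_0,B_0,b,L)$. Write $P_0=P_{\theta_0}$, and let $\E_0$ denote expectation under $f_0$. For a fixed $K_0\ge1$, set
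\[
\eps_N^2=K_0\frac{d_N\log N}{N},
\qquad
h_N^2(P,P')=\frac1N\sum_{(i,j)\in\Omega}h^2(P_{ij},P'_{ij}),
\]
where $h^2(t,t')=(\sqrt t-\sqrt{t'})^2+(\sqrt{1-t}-\sqrt{1-t'})^2$.

\begin{theorem}[Posterior contraction]\label{thm:contraction}
Under Assumption~\ref{ass}, there are $s>0$ and $C<\infty$ such that, for either link and all $n$, $m$, and $\Omega$,
\begin{equation}\label{eq:moment}
\E_0\int\exp\{sNh_N^2(P_\theta,P_0)\}\,\Pi(\dd\theta\mid Y)\le N^{Cd_N}.
\end{equation}
Consequently, for every $a>0$,
\begin{equation}\label{eq:tail}
\E_0\,\Pi\{h_N(P_\theta,P_0)>a\eps_N\mid Y\}\le N^{-(sK_0a^2-C)d_N}.
\end{equation}
In particular, $\Pi\{h_N(P_\theta,P_0)>a_N\eps_N\mid Y\}\to0$ in $P_0$-probability whenever $a_N\to\infty$.
\end{theorem}

For the complete array, the last assertion is Theorem~6.1 of \citet{you2026}. By \eqref{eq:tail}, a large fixed multiplier is already enough as $N\to\infty$.

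The theorem also contains Proposition~6.1 of that paper, on partial observation. Rows and columns without observed dyads integrate out of the posterior, so $n$ and $m$ may be taken to count only the active ones. If $\Omega$ is sampled independently of the responses, the bounds hold conditionally on $\Omega$ with the same constants. Under Bernoulli sampling with $\E|\Omega|\to\infty$, Chebyshev's inequality gives $|\Omega|/\E|\Omega|\to1$ in probability, so the expected size may be used in the rate.

Now take the complete array and a fixed $\Bc\ge\max_{ij}|\eta_{ij}(\theta_0)|$. Let $g$ be $H^{-1}$ clipped to $[-\Bc,\Bc]$. Let $\mathsf P$ be the Frobenius projection onto the orthogonal complement of the additive matrices $(a_i+b_j)$. Applying $g$ entrywise, define $\mathcal H(P)=\mathsf P\,g(P)$. Then $\mathcal H(P_0)=\lambda_0\mathsf P\,(G_{ij}(\theta_0))$ is the identified hierarchy signal of \citet{you2026}, and the next result is Corollary~6.1 there.

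\begin{corollary}[Hierarchy signal]\label{cor:signal}
For the complete array,
\begin{equation}\label{eq:signal}
N^{-1/2}\|\mathcal H(P_\theta)-\mathcal H(P_0)\|_F\le h_N(P_\theta,P_0)/H'(\Bc).
\end{equation}
Under Assumption~\ref{ass}, the posterior probability that the left side exceeds $a_N\eps_N/H'(\Bc)$ therefore tends to zero in $P_0$-probability whenever $a_N\to\infty$.
\end{corollary}

\subsection{Mean-field variational risk}

Let $\Qmf$ be the variational family of \citet[Section~S4]{you2026}. Its members have independent blocks, each a Gaussian law conditioned on the range of that block. Scalar location parameters are bounded by $C_{\rm mf}(d_N\log N)^{1/2}$ for a fixed $C_{\rm mf}>0$, and tangent location parameters lie in $\Ball$. The eigenvalues of all covariance parameters lie in $[\eps_N^4,\eps_N^{-4}]$.

\begin{theorem}[Risk of the mean-field optimum]\label{thm:vb}
Suppose that Assumption~\ref{ass} holds, $\eps_N\le1$, and $C_{\rm mf}(d_N\log N)^{1/2}\ge B_0$. Then $\KL\{Q\,\|\,\Pi(\cdot\mid Y)\}$ attains its minimum over $\Qmf$, and every minimizer $\widehat Q_N$ satisfies
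\[
\E_0\int h_N^2(P_\theta,P_0)\,\widehat Q_N(\dd\theta)\le C\eps_N^2.
\]
For the complete array, the corresponding risk for $N^{-1}\|\mathcal H(P_\theta)-\mathcal H(P_0)\|_F^2$ is at most $C\eps_N^2/H'(\Bc)^2$.
\end{theorem}

Both side conditions hold for large $N$ when $d_N\log N=o(N)$, so this recovers Theorem~6.2 of \citet{you2026}. The proof compares $\widehat Q_N$ with the narrowest member of the family located at the truth. That member has scale $\eps_N^2$, so a first-order bound on the log likelihood suffices and no quadratic expansion of a divergence is needed.

\section{Discussion}\label{sec:discussion}

The proof assigns a single role to each hypothesis. Bounded depth makes the Gromov product bounded and Lipschitz. The lower bound on the prior density limits $f_\theta/\bar f$ to Gaussian growth in the scalar parameters. Sub-Gaussian tails make a small power of that growth integrable. Negative curvature plays no part, so the same argument applies to any interaction that is a Lipschitz function on $\Ball\times\Ball$.

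The rate is unchanged, and the factor $\log N$ is not removed. The model is still assumed to be well specified, and the variational result still concerns a global optimum. The method also relies on a continuity bound for the log likelihood that is uniform in the data. Unbounded responses would need an additional argument.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Each result from the main text is recalled under its original number and then proved.

\section{A geometry and link lemma}\label{supp:geometry}

For $\theta,\theta'\in\Theta$, write
\[
\Delta_{ij}(\theta,\theta')=|\alpha_i-\alpha_i'|+|\beta_j-\beta_j'|+|\lambda-\lambda'|
+\|\tau_i-\tau_i'\|+\|\upsilon_j-\upsilon_j'\|.
\]

\begin{lemma}[Continuity of the log likelihood]\label{lem:lip}
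For both links, all $\theta,\theta'\in\Theta$, and all $y$,
\[
|\log f_{\theta'}(y)-\log f_\theta(y)|
\le C(1+\|x\|_\infty^2)\sum_{(i,j)\in\Omega}(\Delta_{ij}+\Delta_{ij}^2).
\]
\end{lemma}

\begin{proof}
The triangle inequality gives $0\le G_{ij}\le R_0$ and $|G_o(z,w)-G_o(z',w')|\le d(z,z')+d(w,w')$. The smooth map $\Exp_o$ has bounded differential on the compact convex set $\Ball$, so it is Lipschitz there. Writing $\lambda'G'_{ij}-\lambda G_{ij}=(\lambda'-\lambda)G'_{ij}+\lambda(G'_{ij}-G_{ij})$, we obtain
\begin{equation}\label{eq:eta}
|\eta_{ij}|\le C\|x\|_\infty,
\qquad
|\eta'_{ij}-\eta_{ij}|\le C(1+\|x\|_\infty)\Delta_{ij}.
\end{equation}
Both links satisfy $0<(\log H)'(t)\le e(1+|t|)$. For the logistic link, the derivative is $1-H(t)$. For the probit link, its reciprocal is
\[
\frac{H(t)}{H'(t)}=\int_0^\infty e^{tv-v^2/2}\,\dd v
\ge\int_0^{1/(1+|t|)}e^{-(1+|t|)v}\,\dd v\ge\frac1{e(1+|t|)}.
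\]
By the mean-value theorem, dyad $(i,j)$ changes the log likelihood by at most
$e(1+|\eta_{ij}|+|\eta'_{ij}-\eta_{ij}|)\,|\eta'_{ij}-\eta_{ij}|$. Insert \eqref{eq:eta} and sum over $\Omega$.
\end{proof}

\section{Posterior contraction}\label{supp:contraction}

There are at most $d_N$ blocks, so Assumption~\ref{ass} gives
\begin{equation}\label{eq:prior}
\pi(\theta)\ge e^{-L(d_N+\|x\|^2)}\ \text{ on }\Theta,
\qquad
\int e^{b\|x\|^2}\,\Pi(\dd\theta)\le e^{Ld_N},
\qquad
\|x_0\|^2\le B_0^2d_N.
\end{equation}

\begin{lemma}[Lower bound on the marginal likelihood]\label{lem:marginal}
There is a constant $C_1>0$ such that, for all $\theta\in\Theta$ and all $y$,
\[
f_\theta(y)/\bar f(y)\le e^{r(\theta)},
\qquad\text{where}\quad r(\theta)=C_1(d_N\log N+\|x\|^2).
\]
\end{lemma}

\begin{proof}
Let $U$ be the product of the intervals $[x_k,x_k+N^{-1}]$ over the scalar blocks $x_k$ of $\theta$ and the balls $(1-N^{-1})u+N^{-1}\Ball$ over its tangent blocks $u$. By convexity $U\subset\Theta$, and its volume is $N^{-d_N}\operatorname{vol}(\Ball)^{n+m}$. Every $\theta'\in U$ has $\|x'\|^2\le2\|x\|^2+2d_N$ and $\Delta_{ij}\le(3+4R_0)/N$. Hence \eqref{eq:prior} and Lemma~\ref{lem:lip} give
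\[
\Pi(U)\ge e^{-C(d_N\log N+\|x\|^2)},
\qquad
\inf_{\theta'\in U}f_{\theta'}(y)\ge e^{-C(1+\|x\|^2)}f_\theta(y).
\]
The product of the two left sides is at most $\bar f(y)$.
\end{proof}

\begin{recontraction}[Posterior contraction]
Under Assumption~\ref{ass}, the bounds \eqref{eq:moment} and \eqref{eq:tail} hold, and the posterior contracts in $h_N$ at rate $\eps_N$.
\end{recontraction}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Take $s=\min(1/2,\,b/C_1)$ and abbreviate $h_N=h_N(P_\theta,P_0)$. Jensen's inequality under $f_\theta$ for the concave function $t\mapsto t^{2s}$, followed by independence of the dyads, gives
\[
\sum_yf_0^{\,s}f_\theta^{\,1-s}
\le\Bigl(\sum_y\sqrt{f_0f_\theta}\Bigr)^{2s}
=\prod_{(i,j)\in\Omega}\bigl\{1-\tfrac12h^2(P_{\theta,ij},P_{0,ij})\bigr\}^{2s}
\le e^{-sNh_N^2}.
\]
Apply Lemma~\ref{lem:marginal} to both ratios in \eqref{eq:key} and sum over $y$ to get
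\[
\sum_y\frac{f_0f_\theta}{\bar f}\le e^{(1-s)r(\theta_0)+sr(\theta)}\,e^{-sNh_N^2}.
\]
Therefore
\begin{equation}\label{eq:main}
\E_0\int e^{sNh_N^2}\,\Pi(\dd\theta\mid Y)
=\int e^{sNh_N^2}\sum_y\frac{f_0f_\theta}{\bar f}\,\Pi(\dd\theta)
\le e^{(1-s)r(\theta_0)}\int e^{sr(\theta)}\,\Pi(\dd\theta).
\end{equation}
Since $sC_1\le b$, \eqref{eq:prior} bounds the right side by $\exp\{C_1d_N\log N+(C_1B_0^2+L)d_N\}$. This proves \eqref{eq:moment}. Markov's inequality gives \eqref{eq:tail}, whose right side tends to zero when $a=a_N\to\infty$.
\end{proof}

\begin{resignal}[Hierarchy signal]
For the complete array, \eqref{eq:signal} holds and the hierarchy signal contracts at rate $\eps_N$.
\end{resignal}

\begin{proof}[Proof of Corollary~\ref{cor:signal}]
The density $H'$ is even and decreasing on $[0,\infty)$, so $g$ is Lipschitz with constant $1/H'(\Bc)$. The Cauchy-Schwarz inequality gives $|t-t'|\le h(t,t')$, and $\mathsf P$ does not increase the Frobenius norm. This proves \eqref{eq:signal}, and Theorem~\ref{thm:contraction} gives the contraction.
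\end{proof}

\section{Mean-field variational risk}\label{supp:vb}

\begin{lemma}[Comparison distribution]\label{lem:comparison}
For $0<\sigma\le1$, let $Q_\sigma$ be $\mathcal N(\theta_0,\sigma^2I)$ conditioned on $\Theta$. Then
\[
\E_0\KL\{Q_\sigma\,\|\,\Pi(\cdot\mid Y)\}\le C\{d_N\log(e/\sigma)+N\sigma\}.
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_0+\sigma Z$. Under $Q_\sigma$ the blocks of $Z$ are independent, and each is a standard Gaussian conditioned on a set. For a scalar block, this set contains $[0,\infty)$. For a tangent block with true value $u_0$, convexity shows that it contains $\Ball-u_0$, a translate of $\Ball$ inside $2\Ball$. All these sets have Gaussian probability at least some $c\in(0,1)$. Each block of $Z$ thus has density at most $1/c$ times the standard Gaussian density.

It follows that $Q_\sigma$ has density at most $(c\sigma)^{-d_N}$, that $\int\|x\|^2\,\dd Q_\sigma\le Cd_N$, and that $\Delta_{ij}=\Delta_{ij}(\theta_0,\theta)$ satisfies $\int(\Delta_{ij}+\Delta_{ij}^2)\,\dd Q_\sigma\le C\sigma$. Bayes' formula gives
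\[
\KL\{Q_\sigma\,\|\,\Pi(\cdot\mid Y)\}
=\KL(Q_\sigma\,\|\,\Pi)
+\int\log\frac{f_0(Y)}{f_\theta(Y)}\,Q_\sigma(\dd\theta)
+\log\frac{\bar f(Y)}{f_0(Y)}.
\]
The first term is at most $Cd_N\log(e/\sigma)$ by \eqref{eq:prior}. The second is at most $CN\sigma$ by Lemma~\ref{lem:lip}, because $\|x_0\|_\infty\le B_0$. The third has expectation at most $\log\sum_y\bar f(y)=0$ by Jensen's inequality.
\end{proof}

\begin{revariational}[Risk of the mean-field optimum]
Under the stated conditions, a minimizer $\widehat Q_N$ exists, and its squared Hellinger and hierarchy-signal risks are $O(\eps_N^2)$.
\end{revariational}

\begin{proof}[Proof of Theorem~\ref{thm:vb}]
Let $\pi_Y>0$ be the posterior density on $\Theta$, and let $q$ be the density of $Q\in\Qmf$. The objective is the integral of $q\log(q/\pi_Y)-q+\pi_Y$. This integrand is nonnegative and, at each $\theta$, continuous in the variational parameters. By Fatou's lemma the objective is lower semicontinuous on their compact range, so it has a minimizer. Measurability is automatic because $Y$ takes finitely many values.

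Jensen's inequality gives the Donsker-Varadhan bound
\[
sN\int h_N^2\,\dd Q-\KL\{Q\,\|\,\Pi(\cdot\mid Y)\}
=\int\log\frac{e^{sNh_N^2}\pi_Y}{q}\,\dd Q
\le\log\int e^{sNh_N^2}\,\Pi(\dd\theta\mid Y).
\]
Put $\sigma=\eps_N^2\in[1/N,1]$. The side conditions ensure that $Q_\sigma\in\Qmf$, so the objective at $\widehat Q_N$ is no larger than at $Q_\sigma$. Set $Q=\widehat Q_N$ above and take expectations. Lemma~\ref{lem:comparison}, concavity of the logarithm, and \eqref{eq:moment} yield
\[
sN\,\E_0\int h_N^2\,\dd\widehat Q_N
\le C\{d_N\log(eN)+N\eps_N^2\}+Cd_N\log N\le CN\eps_N^2.
\]
Divide by $sN$. The hierarchy-signal bound follows from \eqref{eq:signal}.
\end{proof}

\section{Priors with other supports}

Nothing above depends on this section. The wording of Assumption~6.1 in \citet{you2026} could be read as permitting scalar priors with smaller supports. Positivity is used in the contraction proof there to give mass at least $c\delta^k$ to the $\delta$-ball around each true $k$-dimensional block. The following variant covers that reading. It uses the square-root sums of \citet{walker2004}, one block at a time. Let $V_\theta$ be the set of points of $\Theta$ whose blocks are each within $1/N$ of the corresponding block of $\theta$.

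\begin{proposition}[Prior mass at the truth suffices]\label{prop:support}
Theorem~\ref{thm:contraction} remains true if the density lower bounds in Assumption~\ref{ass} are replaced by $\Pi(V_{\theta_0})\ge N^{-Ld_N}$.
\end{proposition}

\begin{proof}
Replacing $U$ by $V_\theta$ in the proof of Lemma~\ref{lem:marginal} gives $f_\theta/\bar f\le e^{r(\theta)}$, now with $r(\theta)=C_1(1+\|x\|^2)-\log\Pi(V_\theta)$. In particular, $r(\theta_0)\le Cd_N\log N$.

Let $\nu$ be the prior of a $k$-dimensional block, and partition $\R^k$ into cubes $A$ of diameter $1/N$. The tail condition, or boundedness of $\Ball$, gives $\nu(A)\le Ce^{-b\operatorname{dist}(0,A)^2}$. Hence
\[
\int\nu\{t':\|t'-t\|\le1/N\}^{-1/2}\,\nu(\dd t)\le\sum_A\nu(A)^{1/2}\le CN^k.
\]
Multiplying over blocks gives $\int\Pi(V_\theta)^{-1/2}\,\Pi(\dd\theta)\le(CN)^{d_N}$. For $s=\min\{1/4,\,b/(2C_1)\}$, the Cauchy-Schwarz inequality shows that
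\[
\int e^{sr(\theta)}\,\Pi(\dd\theta)
\le e^{C_1}\Bigl\{\int e^{b\|x\|^2}\,\Pi(\dd\theta)\int\Pi(V_\theta)^{-1/2}\,\Pi(\dd\theta)\Bigr\}^{1/2}
\le N^{Cd_N}.
\]
The derivation of \eqref{eq:main} is unchanged, and \eqref{eq:moment} and \eqref{eq:tail} follow.
\end{proof}

\end{document}
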